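# How Sparse Can Two-Stage Learning Make an SVM? A Sharp 1/k Law for the Linear Kernel

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The two-stage SVM of Gong et al. is trained on $k+1$ blocks of $N$ samples. Each block after the first is drawn by Markov sampling with weights $\exp(-\theta\cdot\text{hinge loss})$, where $\theta=1$. We study how sparse the classifier can be when the chains are stationary and their candidates come from the data distribution. For the linear kernel in fixed dimension, any smooth positive density with exponential tails, and any regularization parameters, there are $\Omega(N/k)$ support vectors as long as $k\le\sqrt N/\mathrm{polylog}\,N$. A Gaussian mixture with negligible regularization attains this bound, and a one-dimensional example shows that the range of $k$ is optimal up to logarithms. The value $\theta=1$ is critical. For $\theta<1$ a constant fraction of support vectors remains, while for $\theta>1$ the mixture needs only $O(\log N)$ stages to reach polylogarithmically many. For a multiple kernel with a Gaussian component and slowly vanishing regularization, no fixed number of stages brings the fraction below $2e^{-2\theta}$ times the Bayes risk.

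**INDEX TERMS** Two-stage learning, Markov sampling, support vectors, lower bound, phase transition.

## I. INTRODUCTION

A support vector machine (SVM) is determined by its support vectors, and on noisy data there are many of them. Steinwart [2], [3] proved that for universal kernels and suitable regularization their fraction is asymptotically at least twice the Bayes risk, and that this is sharp. Bartlett and Tewari [4] studied the same question for other convex losses.

Several methods reduce this number by suppressing badly classified samples. Bakır et al. [5] edited the training set, and Collobert et al. [6] used the ramp loss. G. Xu et al. [7] repeatedly reweighted a fixed sample by an exponential of the hinge loss. J. Xu et al. [8] used such weights in a Metropolis rule, called Markov sampling, and Zou et al. [9] iterated it $k$ times. Recently, Cui and Lu [10] found the high-dimensional test error of two successive risk minimizations with smooth losses.

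Gong et al. [1] built a multiple kernel algorithm, MKSVM-TSL, on Markov sampling. They divide a budget of $n$ samples into $k+1$ blocks, suggest taking $k+1\approx n^\gamma$, and report sparsity as one of three advantages. The evidence for sparsity is experimental. The bounds in [2]–[4] do not apply, since the sampler removes much of the noise on which they rest. This raises a question: *how few support vectors can $k$ stages of Markov sampling leave?*

To our knowledge, no bound in terms of $k$ was known. Our contributions are as follows.

- For the linear kernel and regular densities, we prove a lower bound of order $n^{1-2\gamma}$ for $\gamma<1/3$, however the regularization is tuned. Gaussian examples show that the bound and the exponent $1/3$ are sharp.
- We show that the acceptance rule of [1] lies exactly at a phase transition. On the Gaussian examples, raising its acceptance ratio to any power above one turns the decay $1/k$ into geometric decay.
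- For multiple kernels with a Gaussian component, we extend Steinwart's lower bound to any fixed number of stages, with a constant that does not depend on that number.

Sections II and III describe the SVM and the algorithm. Section IV states the results, Section V discusses them, and Section VI concludes. All proofs are in the Appendix.

## II. MULTIPLE KERNEL SVM FORMULATION

Let $(X,Y)$ have distribution $\rho$ on $\mathbb R^d\times\{-1,1\}$. Write $\mathcal R(f)$ for the misclassification error of $\mathrm{sign}(f)$, $\mathcal R^*$ for the Bayes risk, and $\ell(u)=(1-u)_+$. With the equal kernel weights of [1], the multiple kernel SVM is
$$\hat f=\arg\min_{f\in\mathcal H_K}\ \frac1N\sum_{i=1}^N\ell(y_if(x_i))+\lambda\|f\|_K^2,\tag{1}$$
where $K$ is the average of the given Mercer kernels. A sample is a *support vector* if its dual multiplier $\beta_i\in[0,1]$ is positive. Samples with margin below one are support vectors, and those with margin above one are not.

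For the linear kernel we write $f(x)=w\cdot x$ and identify a sample with $z=yx$, whose margin is $w\cdot z$. In this case we also allow $\lambda=0$ and then take the minimizer of least norm.

## III. ALGORITHM AND SAMPLING ANALYSIS

### A. THE ALGORITHM

Fix $\theta>0$ and put $f_{-1}=0$. Stage $t=0,\dots,k$ has three steps.

1. Put $\omega(z)=\exp\{-\theta\ell(yf_{t-1}(x))\}$ for a sample $z$.
2. Draw independent candidates from $\rho$. If the current sample is $z$, accept the candidate $z'$ with probability $\min\{1,\omega(z')/\omega(z)\}$. Record $N$ consecutive accepted samples, with the chain in its stationary regime.
3. Solve (1) on this block with parameter $\lambda_t$. Call the solution $f_t$ and its number of support vectors $S_t$.

Stage $0$ is the pre-learning on independent samples, and the total budget is $n=(k+1)N$. For $\theta=1$ this is MKSVM-TSL with three idealizations: candidates come from $\rho$ rather than a finite pool, the chain is stationary, and the auxiliary multiplier that speeds up acceptance is omitted.

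### B. THE SAMPLING CHAIN

Put $m=\int\omega\,d\rho$, $h(z)=\int\min\{\omega(z),\omega(z')\}\rho(dz')$ and $H=\int h\,d\rho$. The accepted samples form a reversible chain with transition kernel and stationary law
$$P(z,dz')=\frac{\min\{\omega(z),\omega(z')\}}{h(z)}\rho(dz'),\qquad \pi=\frac{h\rho}{H}.$$
Since $\omega\le1$, we have $m\omega\le h\le\omega$ and $m^2\le H\le1$. Therefore
$$m^2\pi\le P(z,\cdot)\le\frac{\pi}{m^2\omega(z)}.\tag{2}$$
By the left inequality, two copies of the chain can be coupled to meet with probability at least $m^2$ per step, and correlations at lag $j$ are at most $(1-m^2)^j$.

In our settings $m$ is bounded below. A burn-in of $\lceil\ln^3N\rceil$ steps thus gives stationarity up to a negligible error. Each candidate is accepted with probability at least $m$, so a stage inspects $O(N)$ candidates on average for every fixed $\theta$.

## IV. THEORETICAL ANALYSIS OF SPARSITY

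Throughout, $\rho$, $d$ and $\theta$ are fixed and $N\to\infty$.

**Definition 1:** An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-j})$ for every $j$.

**Assumption 1:** The vector $YX$ has a positive $C^1$ density $p$, and $p(z)+|\nabla p(z)|\le C_pe^{-|z|/C_p}$ for some $C_p$.

Put $\sigma_t=1+\theta+\dots+\theta^t$. We consider numbers of stages with
$$\sigma_0+\dots+\sigma_k\le N/\ln^AN.\tag{3}$$
For $\theta=1$ we have $\sigma_t=t+1$, and (3) allows $k$ up to order $\sqrt N/\ln^{A/2}N$.

**Theorem 1:** Let the kernel be linear, let $\theta>0$, and let Assumption 1 hold. There are $A,c>0$ such that, under (3), w.o.p.
$$S_t\ge cN/\sigma_t\qquad\text{for all }0\le t\le k.$$
Each $\lambda_t\ge0$ may be chosen in any way from blocks $0,\dots,t$, for example by cross-validation.

For the matching example, let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

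**Assumption 2:** $Y$ is uniform and $X\mid Y\sim\mathcal N(Y\mu e_*,I_d)$, where $|e_*|=1$ and $\mu\ge5/4$.

This implies Assumption 1, and allows Bayes risks up to $\Phi(-5/4)>0.1$.

**Theorem 2:** Let the kernel be linear, let $\theta\ge1$, and let Assumption 2 hold. Take a nonrandom $\lambda_t=\lambda\in[0,N^{-3}]$. There are $A,C$ such that, under (3), with probability tending to one,
$$S_t\le \frac{CN}{\sigma_t}\quad\text{and}\quad\mathcal R(f_t)-\mathcal R^*\le\frac{\ln^CN}{N}\qquad\text{for all }0\le t\le k.$$
If moreover $\theta=1$ and $k\to\infty$, then
$$\frac{kS_k}{N}\longrightarrow\frac{\varphi(\mu)}{\mu\Phi(\mu)-\varphi(\mu)}\quad\text{in probability}.$$

Just beyond the range (3), the conclusion of Theorem 1 can fail by a factor of almost $\sqrt N$.

**Theorem 3:** Let the kernel be linear and let Assumption 2 hold with $d=1$. Take $\theta=1$ and $\lambda_t=0$. There is $B$ such that, with probability tending to one, $S_t\le\ln^BN$ for some $t\le\sqrt N\ln^BN$.

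The last result covers the nine-kernel average used in [1].

**Theorem 4:** Suppose that one of the averaged kernels is Gaussian, $EK(X,X)<\infty$, and $P(Y=1\mid X)\ne1/2$ almost surely. Fix $k\ge1$ and $\theta>0$. Take a nonrandom $\lambda_t=\lambda$ with $\lambda\to0$ and $N\lambda^2\to\infty$. Then, with $\varepsilon=e^{-2\theta}$,
$$\frac{S_k}{N}\ge2\mathcal R_\theta-o_P(1),\qquad \mathcal R_\theta=\frac{\varepsilon\mathcal R^*}{\varepsilon\mathcal R^*+(1-\mathcal R^*)(1-\mathcal R^*+\varepsilon\mathcal R^*)}\ge\varepsilon\mathcal R^*.$$

**Remark 1:** (i) The transition has a simple cause. The slope of a population SVM is a loss-weighted average of the logarithmic derivative of the sampling density (Lemma 3). Markov sampling adds at most $\theta|w|$ to that derivative. Hence $|w_t|\le\theta|w_{t-1}|+O(1)$ at the population level, and the margin band has mass of order at least $1/\sigma_t$.

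(ii) At $\theta=1$ nothing contracts the sampling errors. A stage with about $M$ support vectors has relative error of order $M^{-1/2}$, and adding these errors would only reach $k\approx N^{1/3}$. We reach $\sqrt N$ by showing that the *bias* of a stage is at most of order $1/M$, up to logarithms, although the loss is nonsmooth and the samples are dependent (Proposition 1).

(iii) The Hessian of the hinge risk appears in Koo et al. [11]. We also use integration by parts in the manner of Stein [12], the replacement idea of algorithmic stability [13], and a Lyapunov function of Lamperti's type [14]. The proof of Theorem 4 adapts Steinwart's approach [2], [3].

## V. DISCUSSIONS

**The number of stages.** Take $\theta=1$ and $k+1\approx n^\gamma$ with $0<\gamma<1/3$. Theorem 1 gives $S_k\ge cn^{1-2\gamma}$, and Theorem 2 attains this order. The smaller block accounts for one factor $n^{-\gamma}$ and Markov sampling for the other.

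**The acceptance rule.** In Theorem 2 take any $\theta>1$ and the largest $k$ allowed by (3). Then $k=O(\ln n)$, the classifier has $\mathrm{polylog}\,n$ support vectors, and its excess risk is at most $\mathrm{polylog}(n)/n$. With the same number of stages, the rule $\theta=1$ leaves at least $cn/\ln^2n$ support vectors under any tuning.

**The experiments of [1].** Dividing the counts in Table 7 of [1] by the block sizes shows that the fraction of support vectors rises from $k=1$ to $k=3$ on seven of the nine datasets. This is consistent with the floor in Theorem 4, although the block sizes differ and the theorem is asymptotic.

## VI. CONCLUSION

For the linear kernel and regular densities, the rule of [1] reduces the fraction of support vectors at best like $1/k$ during the first $\sqrt N/\mathrm{polylog}\,N$ stages. The rate is sharp, the range is sharp up to logarithms, and any larger exponent in the rule gives geometric decay on the Gaussian examples. We have not treated polynomial kernels alone, Theorem 3 for $d>1$, or Theorem 4 with $k$ growing polynomially.

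## APPENDIX

Put $L=\ln N$ and $b=\lceil L^3\rceil$. The letters $c,C$ denote positive constants, and $\Lambda$ denotes a fixed power of $L$. They may change from line to line but do not depend on $N$, the stage, the previous classifier or the exponent $A$, which is chosen last.

In parts A–D the kernel is linear and Assumption 1 holds, so $m\ge e^{-\theta}\rho(w\cdot z\ge0)\ge c$. We write $w_t$ for the weight vector of $f_t$ and $r_t=|w_t|$.

### A. ANALYSIS OF ONE STAGE

**Lemma 1:** W.o.p., every intersection $W$ of at most three half-spaces contains $N\pi(W)\pm\Lambda(\sqrt{N\pi(W)}+1)$ points of the block.

*Proof:* We use the relative Vapnik–Chervonenkis inequality [15, Section 5]. For $n'$ independent points and a class of VC dimension $V$, with probability at least $1-e^{-s}$ every set $W$ in the class contains $n'\pi(W)\pm C(\sqrt{n'\pi(W)D}+D)$ points, where $D=V\ln(2n')+s$.

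Split the indices into residue classes modulo $b$. By (2), each class is within total variation $N(1-c)^b$ of an independent sample. Take $s=L^2$ and sum over the classes. ∎

**Lemma 2:** Let $\xi_t$ be adapted, with $|\xi_t|\le\Lambda\sqrt{\sigma_t/N}$ and $|E[\xi_t\mid\text{past}]|\le\Lambda\sigma_t/N$. If (3) holds with $A$ large, then w.o.p. $|\xi_j+\dots+\xi_t|\le1/L$ for all $j\le t\le k$.

*Proof:* The conditional means and the squared increment bounds each sum to at most $\Lambda L^{-A}$. Apply Azuma's inequality and a union bound. ∎

We now rescale the margin band. Let the previous classifier be $w=re$, where $|e|=1$ and $r$ is at least a fixed positive constant. Write $z=ue/r+v$ with $v\perp e$, and put $\zeta=(u,v)$. Write a new classifier as $w'=r\alpha e+\delta$ with $\delta\perp e$, and put $a=(\alpha,\delta)$. Then $w'\cdot z=a\cdot\zeta$. Put $M=N/r$.

The function $h$ depends only on $u$; call it $g(u)$. It satisfies $|g'|\le\theta g$, because each function $\min\{e^{-\theta\ell(u)},\text{const}\}$ does. Under $\pi$, the vector $\zeta$ has density $q/r$, where $q(u,v)=g(u)p(ue/r+v)/H$. Uniformly in $w$,
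$$q+|\nabla q|\le Ce^{-c(\ell(u)+|v|)},\qquad q\text{ is bounded below on each bounded set}.\tag{4}$$

Define
$$F(a)=\int\ell(a\cdot\zeta)q\,d\zeta,\qquad Q(a)=\int_{a\cdot\zeta<1}q\,d\zeta,\qquad\psi_a(\zeta)=\zeta\,1\{a\cdot\zeta<1\}.$$
The function $F$ is convex, and $F(a)\ge c|a|$ by (4). Let $\bar a=(\bar\alpha,\bar\delta)$ be a minimizer. For $\alpha>0$,
$$\nabla F(a)=-\int\psi_aq\,d\zeta,\qquad\nabla^2F(a)=\frac1\alpha\int\zeta\zeta^{\top}q(\zeta)\Big|_{u=(1-\delta\cdot v)/\alpha}dv.\tag{5}$$
On each compact subset of $\{\alpha>0\}$, (4) shows that $Q$ and $\nabla^2F$ are bounded and Lipschitz, and that $Q\ge c$. The Hessian is uniformly positive definite there, since a hyperplane that misses the origin spans $\mathbb R^d$.

**Lemma 3:** If $\bar\alpha>0$, then
$$\bar\alpha=\frac{\int\ell(\bar a\cdot\zeta)\,\partial_uq\,d\zeta}{\int\ell(\bar a\cdot\zeta)\,q\,d\zeta}.\tag{6}$$
There is a constant $R_0$ such that, for $r\ge R_0$, the point $\bar a$ lies in a fixed compact subset of $\{\alpha>0\}$ and $\bar\alpha\le\theta+C/r$.

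*Proof:* Integration by parts in $u$ shows that the numerator is $\bar\alpha Q(\bar a)$. The denominator is $F(\bar a)=Q(\bar a)+\bar a\cdot\nabla F(\bar a)=Q(\bar a)$. This proves (6).

Since $F(\bar a)\le F(1,0)\le C$, we have $|\bar a|\le C'$ for some $C'\ge1$. Suppose $\bar\alpha\le\epsilon$. On the set where $|v|\le1/(4C')$ and $1\le u\le\min\{r,1/(4\epsilon)\}$, the loss is at least $1/2$ and $q\ge c$. This contradicts $F(\bar a)\le C$ if $\epsilon$ is a small constant and $R_0$ is large.

Finally, insert $\partial_uq\le\theta q+(C/r)e^{-c(\ell(u)+|v|)}$ into (6). ∎

**Proposition 1:** Suppose that $\bar a$ lies in a fixed compact subset of $\{\alpha>0\}$, that $\lambda\in[0,N^{-3}]$ is nonrandom, and that $M$ exceeds a sufficiently large power of $L$. Let $\hat a$ be the solution of (1). There is a function $\tilde a$ of the block, equal to $\hat a$ w.o.p., such that
$$|\tilde a-\bar a|\le\Lambda/\sqrt M,\qquad|E\tilde a-\bar a|\le\Lambda/M.$$
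The number of support vectors is w.o.p. $MQ(\bar a)\pm\Lambda\sqrt M$.

*Proof:* Let $\mathcal A\subset\{\alpha>0\}$ be a compact convex neighborhood of the given set. The objective is
$$\Psi(a)=\sum_i\ell(a\cdot\zeta_i)+N\lambda(r^2\alpha^2+|\delta|^2),$$
and its penalty has gradient $O(1)$ on $\mathcal A$. Let $\mathcal D$ be the set of $\zeta$ with $a\cdot\zeta\le1$ for some $a\in\mathcal A$. On $\mathcal D$ we have $u\le C(1+|v|)$, so $q\le Ce^{-c|\zeta|}$.

Call a block *good* if the conclusion of Lemma 1 holds, all its points in $\mathcal D$ have norm at most $L^3$, and no $d+1$ of its points lie on a hyperplane. A block is good w.o.p. Put $\tilde a=\hat a$ on good blocks and $\tilde a=\bar a$ otherwise.

*Step 1: deviation.* Apply Lemma 1 to the sets $\{a\cdot\zeta<1,\ \pm\zeta^{(j)}>s\}$, where $\zeta^{(j)}$ is a coordinate, and integrate over $0\le s\le L^3$. On good blocks this gives
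$$\sup_{a\in\mathcal A}\Big|\sum_i\psi_a(\zeta_i)+M\nabla F(a)\Big|\le\Lambda\sqrt M.\tag{7}$$
Thus $\Psi$ has a subgradient at $a$ whose inner product with $a-\bar a$ is at least $cM|a-\bar a|^2-\Lambda\sqrt M|a-\bar a|$. This is positive on a sphere around $\bar a$ of radius $\Lambda/\sqrt M$, for a larger $\Lambda$. By convexity, $\hat a$ lies in the enclosed ball. Lemma 1 then gives the number of support vectors. Since at most $d$ points have margin exactly one, optimality also gives
$$\Big|\sum_i\psi_{\hat a}(\zeta_i)\Big|\le\Lambda.\tag{8}$$

*Step 2: stability.* Let $a,a'\in\mathcal A$ and put $u_a(v)=(1-\delta\cdot v)/\alpha$. The coefficients of this affine function depend on $a$ in a bi-Lipschitz way. Hence $|u_a(v)-u_{a'}(v)|\ge c|a-a'|$ on a subset of $\{|v|\le1\}$ of measure at least $c$. For such $v$, and $u$ strictly between $u_a(v)$ and $u_{a'}(v)$,
$$(a\cdot\zeta-1)(a'\cdot\zeta-1)<0,\qquad|(a-a')\cdot\zeta|\ge c|a-a'|.$$
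The set defined by these two conditions therefore has $q$-mass at least $c|a-a'|$. It is a union of two sets covered by Lemma 1, so it contains at least $cM|a-a'|$ points of a good block when $|a-a'|\ge\Lambda/M$.

Each of these points contributes $|(a-a')\cdot\zeta_i|$ to the left side below, and all other terms are nonnegative by convexity. So for such $a,a'$,
$$(\eta-\eta')\cdot(a-a')\ge cM|a-a'|^2\qquad\text{for }\eta\in\partial\Psi(a),\ \eta'\in\partial\Psi(a').$$
If two good blocks differ in at most $2b+1$ places, the objective of the first has a subgradient of norm at most $\Lambda$ at the solution of the second. Their solutions are therefore within $\Lambda/M$.

*Step 3: bias.* Fix $i$. Draw an independent stationary state at time $i$ and run a second chain from it, forward and backward, coupled to the first by (2). The new block has the same law as the old one and is independent of $\zeta_i$. W.o.p. the blocks agree at all times $j$ with $|j-i|>b$.

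Let $\tilde a_i$ be the value of $\tilde a$ on the new block. By Step 2, $|\tilde a_i-\tilde a|\le\Lambda/M$ w.o.p. Outside a negligible event, $\psi_{\tilde a}(\zeta_i)\ne\psi_{\tilde a_i}(\zeta_i)$ then forces
$$|\zeta_i|\le L^3\quad\text{and}\quad|\tilde a_i\cdot\zeta_i-1|\le\Lambda/M.$$
By independence and (4), this has probability at most $\Lambda/(Mr)=\Lambda/N$. Negligible events contribute negligibly to expectations, since $|\zeta_i|1_{\mathcal D}(\zeta_i)$ has bounded second moment.

Independence also gives $E\psi_{\tilde a_i}(\zeta_i)=-E\nabla F(\tilde a)/r$. Hence
$$|E\psi_{\tilde a}(\zeta_i)+E\nabla F(\tilde a)/r|\le\Lambda/N.$$
Summing over $i$ and using (8), we obtain $|E\nabla F(\tilde a)|\le\Lambda/M$. By Step 1, $\nabla F(\tilde a)=\nabla^2F(\bar a)(\tilde a-\bar a)+O(\Lambda/M)$, and the bias bound follows. ∎

This proof uses only (4) and the coupling of the reversible chain. It therefore also covers stage $0$, with $r=1$ and $q=p$.

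### B. PROOF OF THEOREM 1

On any block, a regularized solution has norm at most that of the unregularized one. So it suffices to bound the latter, whatever $\lambda_t$ is. Put $r=r_{t-1}$.

If $r<R_0$, then $\pi$ has density at least $c$ on the unit ball. By Lemma 1, w.o.p. every half-space $\{e'\cdot z\le-1/2\}$ with $|e'|=1$ contains $cN$ points. The empirical loss of any $w'$ is then at least $c|w'|$, while that of $0$ is one. Thus $r_t\le C_1$ for a constant $C_1$.

If $r\ge R_0$ and $M$ is large enough, Lemma 3 and Proposition 1 give, w.o.p. and after enlarging $C_1$,
$$r_t\le r\tilde\alpha+|\tilde\delta|\le\theta r+C_1+r(\tilde\alpha-\bar\alpha).$$

Define $\xi_t=r(\tilde\alpha-\bar\alpha)/(\theta r+C_1)$ when $R_0\le r\le2C_1\sigma_t$, and $\xi_t=0$ otherwise. Condition (3) makes $M$ large enough in this range, and Proposition 1 verifies the hypotheses of Lemma 2. W.o.p., whenever $r_{t-1}\le2C_1\sigma_t$ we have $r_t\le(\theta r_{t-1}+C_1)e^{\xi_t}$. Induction from $r_{-1}=0$ gives
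$$r_t\le C_1\sum_{j=0}^t\theta^{t-j}e^{\xi_j+\dots+\xi_t}\le2C_1\sigma_t\qquad(t\le k).$$

At stage $t$, every half-space through the origin has $\pi$-mass at least $c/\max\{1,r_{t-1}\}\ge c/\sigma_t$. This follows from (4), or from the density bound above when $r<R_0$. By Lemma 1, at least $cN/\sigma_t$ points satisfy $w_t\cdot z\le0$, and all of them are support vectors. ∎

### C. PROOF OF THEOREM 2

Here $z\sim\mathcal N(\mu e_*,I_d)$. The ratio $\varphi(s)/\Phi(-s)$ exceeds $s$ and is below $1.22$ at $s=0.6$. So it equals $\mu$ at some $s_*\in(0.6,\mu)$. Put $r_*=1/(\mu-s_*)$. Then
$$E\big[z\,1\{r_*e_*\cdot z<1\}\big]=(\mu\Phi(-s_*)-\varphi(s_*))e_*=0.$$
Thus $r_*e_*$ is the population solution at stage $0$, and $|w_0-r_*e_*|\le\Lambda/\sqrt N$ w.o.p.

Put $\kappa(s)=s-\varphi(s)/\Phi(s)$. This function is increasing and Lipschitz on $[0,\infty)$, and $\kappa(0.6)>0.14$. Choose $r_-\in(0,r_*)$ and a small $\chi_0>0$ with $\mu\cos\chi_0-1/r_-\ge0.6$. For $w=re$, let $\chi$ be the angle between $e$ and $e_*$, and let $\nu$ be the projection of $\mu e_*$ onto $e^\perp$.

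**Lemma 4:** For $\theta\ge1$, $r\ge r_-$ and $\chi\le\chi_0$,
$$\bar a=(\theta+\kappa_w/r,\ \tau\nu)+O(\chi^2),$$
where $c\le\tau\le C$, $0.14\le\kappa_w\le C$ and $\kappa_w=\kappa(\mu)+O(1/r+\chi^2)$.

*Proof:* Put $s=\mu\cos\chi-u/r$. The function $q$ is the product of $q_1(u)=g(u)\varphi(s)/H$ and the $\mathcal N(\nu,I_{d-1})$ density. For $u<1$, the definition of $h$ gives
$$g=e^{\theta(u-1)}(\Phi(s)+J),\qquad g'=\theta e^{\theta(u-1)}\Phi(s),\qquad J=\frac1r\int_0^\infty e^{-\theta x}\varphi(s+x/r)\,dx.$$
Hence $(\ln q_1)'=\theta+s/r-\theta J/(\Phi(s)+J)$. Since $s\ge0.6$, we have $\varphi(s)/r-C/r^2\le\theta J\le\varphi(s)/r$. Therefore
$$0\le(\ln q_1)'(u)-\theta-\kappa(s)/r\le C/r^2\qquad(u<1).\tag{9}$$

Let $\alpha_0=\theta+0.14/r>1$. By (9), $q_1(u)e^{-\alpha_0u}$ increases on $(-\infty,1)$. Also $\int_{-\infty}^{1/\alpha_0}ue^{\alpha_0u}du=0$, and this integrand changes sign only at $0$. So $\int_{-\infty}^{1/\alpha_0}uq_1\,du\ge0$. Consequently, some $\alpha_1\ge\alpha_0$ satisfies $\int_{-\infty}^{1/\alpha_1}uq_1\,du=0$.

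This $\alpha_1$ minimizes $F(\cdot,0)$, so $\alpha_1\le C$. By the one-dimensional case of (6), it is the average of $(\ln q_1)'$ under a probability density on $(-\infty,1)$ with bounded first absolute moment. By (9), $\kappa_w=r(\alpha_1-\theta)$ has the stated properties.

At $a_1=(\alpha_1,0)$, formula (5) gives
$$\nabla F(a_1)=(0,-Q(a_1)\nu),\qquad\nabla^2F(a_1)=\frac{q_1(1/\alpha_1)}{\alpha_1}\,\mathrm{diag}(\alpha_1^{-2},I_{d-1})+O(\chi).$$
For small $\chi_0$, local strong convexity gives $|\bar a-a_1|=O(\chi)$. Expanding $\nabla F(\bar a)=0$ around $a_1$ proves the lemma with $\tau=\alpha_1Q(a_1)/q_1(1/\alpha_1)$. ∎

Put $e_t=w_t/r_t$ and $\Delta_t=|e_t-e_*|^2$. Call stage $t$ *regular* if
$$\max\{r_-,c_0\sigma_t\}\le r_t\le C_0\sigma_t,\qquad\Delta_t\le\Lambda_1/N.$$
Here $c_0$ is small, $C_0$ is large, and $\Lambda_1$ is a power of $L$ chosen below. Run the algorithm with $\tilde a$ in place of $\hat a$, which changes nothing w.o.p., and freeze it at the first irregular stage. Let stage $t-1$ be regular, with $w_{t-1}=re$.

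*Direction.* The population solution has the direction $\bar e$ of
$$e+\frac{\bar\delta}{r\bar\alpha}=e+\frac{\tau\nu}{r\alpha_1}+O(\chi^2/r).$$
For $r$ above a constant, the middle term turns $e$ toward $e_*$ by an angle between $c\chi/r$ and $\chi$, which dominates the error term. For smaller $r$ the new angle is at most $C\chi$. In both cases $|\bar e-e_*|^2\le(1+C/r^2)\Delta_{t-1}$.

As a function of $a$, the direction has first and second derivatives $O(1/r)$. Proposition 1 thus gives $|e_t-\bar e|^2\le\Lambda/(rN)$ and $|E[e_t-\bar e\mid\text{past}]|\le\Lambda/N$. Since $r\ge c_0t$,
$$E[\Delta_t\mid\text{past}]\le\Big(1+\frac C{t^2}\Big)\Delta_{t-1}+\frac{\Lambda\sqrt{\Lambda_1}}{N^{3/2}}+\frac{\Lambda}{tN}.$$
As $k\le\sqrt N$, the frozen process satisfies $E\Delta_k\le\Lambda\sqrt{\Lambda_1}/N$, with $\Lambda$ independent of $\Lambda_1$. Take $\Lambda_1=\Lambda^4$. By Markov's inequality, the condition on $\Delta_t$ causes freezing with probability $o(1)$.

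*Norm.* Write $\kappa_t=\kappa_{w_{t-1}}$ and define $\xi_t$ by $r_t=(\theta r+\kappa_t)e^{\xi_t}$, with $\xi_t=0$ after freezing. Since $r_t^2=r^2\tilde\alpha^2+|\tilde\delta|^2$, Lemma 4 and Proposition 1 give
$$\xi_t=(\tilde\alpha-\bar\alpha)/\bar\alpha+O(\chi^2+\Lambda/M).$$
Lemma 2 applies. W.o.p., up to and including the freezing stage,
$$r_t=(1+O(1/L))\Big(\theta^tr_*+\sum_{j=1}^t\theta^{t-j}\kappa_j\Big).\tag{10}$$
Because $0.14\le\kappa_j\le C$ and $r_*>r_-$, the conditions on $r_t$ do not cause freezing.

So all stages are regular with probability tending to one. Proposition 1 then gives $S_t\le CN/\sigma_t$. The excess risk is $\Phi(-\mu e_t\cdot e_*)-\Phi(-\mu)\le C\Delta_t$.

Finally, let $\theta=1$ and $k\to\infty$. By (10) and Lemma 4, $r_{k-1}/k\to\kappa(\mu)$. At stage $k$ we have $\bar a\to(1,0)$, $H\to\Phi(\mu)^2$ and $g(u)\to e^{-\ell(u)}\Phi(\mu)$. Dominated convergence gives $Q(\bar a)\to\varphi(\mu)/\Phi(\mu)$. Hence $kS_k/N\to\varphi(\mu)/(\Phi(\mu)\kappa(\mu))$, which is the stated limit. ∎

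### D. PROOF OF THEOREM 3

Take $A$ large enough for Theorem 2 and the estimates below. Consider a stage with $w=re_*$ and $N^{2/5}\le r\le N/L^A$, so that $\Lambda\sqrt M/r\to0$. Our limits hold along every such sequence $r$, and hence uniformly.

Put $M'=Mq(1)$, which has order $M$, and define
$$T(x)=\sum_iu_i1\{u_i\le x\},\qquad G(x)=\frac{ET(x)}{M'}=\frac1{q(1)}\int_{-\infty}^xuq\,du.$$
Lemma 4 gives $0\le G(1)\le C/r$. Near $u=1$, the derivative $(\ln q)'$ is $1+O(1/r)$ on the left and $O(1/r)$ on the right. With $y_-=\max\{-y,0\}$, it follows that
$$G(1+y)=G(1)+y+\tfrac12y^2+\tfrac12y_-^2+O(|y|^3+y^2/r).\tag{11}$$
By invariance of $\pi$, the upper bound in (2) holds for every power of $P$. With reversibility, this shows that for $i\ne j$ the pair $(u_i,u_j)$ has density at most
$$Cr^{-2}\min\{e^{-\ell(u)},e^{-\ell(u')}\}.\tag{12}$$

The optimality condition says that $\hat x=1/\hat\alpha$ is the least $x>0$ with $T(x)\ge0$. In particular $T(\hat x)\le\hat x$. Define $\hat x_i$ in the same way after deleting the window $\{j:|j-i|\le b\}$. By (7), w.o.p. all these numbers are within $\Lambda/\sqrt M$ of one. Reset to one any that is not, which affects the expectations below negligibly. Put $U=\hat x-1$.

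*Step 1: the mean.* For $u_i>0$, the event $u_i\le\hat x$ depends only on the sum of the points below $u_i$. So $1\{u_i\le\hat x\}$ and $1\{u_i\le\hat x_i\}$ can differ only if $|u_i-1|\le\Lambda/\sqrt M$ and another point of the window is at most $2$. By (12), the expected number of such $i$ is at most $N\Lambda/(r^2\sqrt M)=o(1)$.

Up to negligible total variation, $\hat x_i$ is independent of $u_i$. Hence
$$ET(\hat x)=\frac{M'}N\sum_iEG(\hat x_i)+o(1).$$
Moreover, $\hat x_i=\hat x$ unless the window contains a point at most $2$, an event of probability at most $\Lambda/r$. So $E|\hat x_i-\hat x|\le\Lambda/(r\sqrt M)=o(1/M)$. We conclude that
$$M'EG(1+U)\le1+o(1).\tag{13}$$

*Step 2: the fluctuation.* Fix $y$ and put $x=1+y/\sqrt{M'}$. By (11), $ET(x)=(y+o(1))\sqrt{M'}$. The variances of the summands add up to $(1+o(1))M'$, because $\int_{-\infty}^1u^2e^{u-1}du=1$. By (12) and (2), the covariances contribute $O(Nb/r^2)=o(M)$.

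Truncate the summands at $L^3$, and cut the indices into runs of length $\lceil bL\rceil$ separated by gaps of length $b$. The gaps contribute variance $o(M)$. The run sums are bounded by $\Lambda=o(\sqrt M)$ and can be coupled w.o.p. to independent variables. Lindeberg's theorem gives
$$P(\hat x\le x)=P(T(x)\ge0)+o(1)\to\Phi(y).$$
By Fatou's lemma, $M'EU^2\ge1-o(1)$ and $M'EU_-^2\ge\frac12-o(1)$.

*Step 3: the drift.* Use $(1+U)^{1/4}=1+\frac14U-\frac3{32}U^2+O(|U|^3)$ together with (11), (13) and $G(1)\ge0$. This gives
$$4M'(E\hat x^{1/4}-1)\le1+o(1)-M'E\Big[\big(\tfrac78-o(1)\big)U^2+\tfrac12U_-^2\Big]\le-\tfrac18+o(1).$$
Put $M_t=N/r_t$, so that $M_t=M_{t-1}\hat x$. Let $M_*=\sqrt NL^A$. While $L^A<M_{t-1}<M_*$,
$$E[M_t^{1/4}\mid\text{past}]\le M_{t-1}^{1/4}-cM_*^{-3/4}.$$

Start at the largest $k$ allowed by (3). By (10), $M_k$ has order $\sqrt NL^{A/2}$ with probability tending to one. By optional stopping, the process leaves $(L^A,M_*)$ at the top with probability at most $(M_k/M_*)^{1/4}=o(1)$, and its expected exit time is at most $CM_*$.

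With probability tending to one, it therefore leaves at the bottom within $LM_*$ stages. At that time $L^A/2\le M_t\le L^A$, and Proposition 1 gives $S_{t+1}\le CL^A$. Take $B=A+2$. ∎

### E. PROOF OF THEOREM 4

Let $f^*$ be the Bayes rule and put $m^*=1-\mathcal R^*+\varepsilon\mathcal R^*$. Let $\pi^*$ be the law obtained by weighting $\rho$ by $m^*$ where $y=f^*(x)$ and by $\varepsilon$ elsewhere. Since $m^*\ge\varepsilon$, this law has Bayes rule $f^*$, no ties, and Bayes risk $\mathcal R_\theta$.

Let $\pi_t$ be the stationary law at stage $t$. Put $(\pi^\circ,\mathcal R^\circ)=(\rho,\mathcal R^*)$ for $t=0$ and $(\pi^\circ,\mathcal R^\circ)=(\pi^*,\mathcal R_\theta)$ for $t\ge1$. We show by induction that, in probability, $\pi_t\to\pi^\circ$ in total variation and $m$ tends to a positive constant. This is clear for $t=0$. Assume it for $t$, so that $\pi_t\le C\rho$ with probability tending to one.

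Condition on the past, and let $\bar f$ be the population solution for $(\pi_t,\lambda)$. The Gaussian RKHS is contained in $\mathcal H_K$ and is dense in $L^1(\rho_X)$ [16, Theorem 4.63]. Comparison with fixed approximations of $f^*$ gives
$$E_{\pi_t}\ell(y\bar f)\le2\mathcal R^\circ+o_P(1).\tag{14}$$

Optimality gives $2\lambda\bar f=E_{\pi_t}[\beta yK_x]$ for a function $\beta(x,y)\in-\partial\ell(y\bar f(x))\subset[0,1]$. By strong convexity, $2\lambda\|f_t-\bar f\|_K$ is at most the distance between this expectation and its empirical version. By (2), that distance has second moment $O(1/N)$. Thus $\|f_t-\bar f\|_K=o_P(1)$, and (14) also holds for $f_t$.

Write $[f]$ for $f$ clipped to $[-1,1]$. The optimality conditions of (1) give $\sum_i\ell(y_if_t(x_i))=\sum_i\beta_i-2N\lambda\|f_t\|_K^2\le S_t$. Hence
$$\frac{S_t}N\ge\frac1N\sum_i\ell(y_i[\bar f](x_i))-o_P(1)=E_{\pi^\circ}\ell(y[\bar f])-o_P(1)\ge2\mathcal R^\circ-o_P(1).$$
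This is the claimed bound at stage $t$.

It remains to continue the induction. Let $\eta^\circ(x)=\pi^\circ(y=1\mid x)$. Then
$$E_{\pi_t}\ell(yf_t)-2\mathcal R^\circ=E_{\pi_t}\big[\ell(yf_t)-\ell(y[f_t])\big]+E_{\pi^\circ}\big[\,|[f_t]-f^*|\,|2\eta^\circ-1|\,\big]+o_P(1).$$
Both expectations on the right are nonnegative, so both tend to zero by (14) for $f_t$. Since $\pi^\circ$ is equivalent to $\rho$, the loss $\ell(yf_t(x))$ tends to $2\cdot1\{y\ne f^*(x)\}$ in $\rho$-measure, in probability. By bounded convergence, the next stage has $m\to m^*$ and $\pi_{t+1}\to\pi^*$. ∎
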